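# Multiview Boosting with an Optimal Number of Weak-Learner Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data are described by $m$ views, a boosting algorithm has $m$ weak learners at its disposal and does not know which one will be useful next. Mumbo, the algorithm of Koço and Capponi, trains all of them in every round. Its convergence theorem reaches margin error $\varepsilon$ on $k$ classes after about $N=\ln(k/\varepsilon)/\rho^2$ rounds of edge $\rho$, which makes $mN$ calls to the weak learners. This paper introduces a randomized algorithm, named Rota, that reaches the same margin error with $O(N+mN^{1/3})$ expected calls. Up to $N^{2/3}$ views therefore cost the same order as a single one. No view has to be a weak learner on its own, and the learners may be inaccurate by a constant fraction of the edge.

We also prove that this number of calls is optimal up to a universal constant, for every number of views, when $\rho\le1/24$ and $e^{-1/\rho}\le\varepsilon\le\min\{1/k,1/100\}$. For smaller $\varepsilon$ we determine the optimum up to a factor $\ln m$.

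**Keywords:** Boosting, Multiview Learning, Multiclass Classification, Margins, Oracle Complexity.

## 1 Introduction

Images, speech and biological data often come with many families of descriptors, called views. Each view may be informative on only a part of the examples, so a good classifier has to draw on several of them. Boosting does this naturally, with one weak learner per view. Its cost is then usually measured by the number of times these learners are trained.

Koço and Capponi [1] proposed Mumbo for this setting, within the multiclass framework of [2]. Their main result (Lemma 1 and Theorem 3 of [1]) concerns the fraction $\epsilon_\theta$ of training examples with margin at most $\theta$. If the classifiers selected in $T$ rounds have edges $\delta_1,\dots,\delta_T$, then[^1]

$$\epsilon_\theta\le(k-1)\prod_{t=1}^T(1+\delta_t)^{\frac{1+\theta}2}(1-\delta_t)^{\frac{1-\theta}2}.\tag{1}$$

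This tends to $0$ when the edges exceed $2\theta$, and a generalization bound follows from [3]. With edges $\rho\le1/2$ and $\theta\le\rho/4$, a budget of $mT$ calls gives the bound $(k-1)e^{-\Theta(\rho^2T)}$.

[^1]: The statement in [1] carries an additional factor $1/n$, which comes from normalizing the loss twice.

Two aspects of this theorem are well understood. A different step size removes the factor $2$ between edge and margin [4], and the number of classifiers in the vote has the optimal order [5]. The factor $m$ in the number of calls has remained. Other multiview boosters also train every view in every round [6] [7] [8]. Their bandit variants train one view per round, but compete with the best fixed view [7] [9] [10], which may be useless on its own.

We remove this factor as far as possible. Suppose that some vote over all the views has margin $\rho$, that each learner finds the best edge in its view up to an error $\eta$, and that $\theta<\rho-\eta$. With the same budget of $mT$ calls, our algorithm obtains, with probability at least $1/2$,

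$$\epsilon_\theta\le(k-1)\exp\Big(-c\,(\rho-\eta-\theta)^2\min\{mT,\;T^3\}\Big)\tag{2}$$

whenever the right-hand side is at most $1/e$. Here $c>0$ is a universal constant. Thus $T$ is replaced by $\min\{mT,T^3\}$ in the exponent.

The closest results come from convex optimization. A cube-root rate is known there, up to logarithmic factors, for minimizing a maximum of Lipschitz functions in Euclidean space with exact oracles [11] [12]. Our method is different: it uses neither momentum nor exact values, and it loses no logarithm.

Section 2 describes the algorithm. Section 3 proves its convergence and draws the consequence for generalization. Section 4 gives the lower bounds, and shows that some assumption on the learners is needed to do better than $mN$ calls. Section 5 discusses earlier work and the limits of the results.

## 2 The Rota Algorithm

### 2.1 Principles and Assumptions

When a reasonably accurate learner fails on a distribution of examples, its view contains no very good classifier for that distribution. Edges are linear in the distribution, so the same holds for every mixture of the distributions on which this learner has failed. If the views are jointly sufficient, no distribution can be close to such a mixture for all the views at once.

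Rota exploits this fact. It calls the views at random, each at its own rate. From time to time it *audits* all of them, and measures the progress that each one could have made. A view that was useful in the audit gets a higher rate. We show that, after a small number of audits, the average audited distribution would be close to a mixture of failures of every view. This is impossible, so the algorithm must have finished earlier.

### 2.2 Framework and Notations

Let $S=\{(x_1,y_1),\dots,(x_n,y_n)\}$ be the sample, with labels in $Y=\{1,\dots,k\}$ and $k\ge2$. View $j\in\{1,\dots,m\}$ has a class $\mathcal H_j$ of classifiers with values in $Y$, and $\mathcal H=\bigcup_j\mathcal H_j$. Let $\Pi=\{(i,l):l\ne y_i\}$. For a classifier $h$ and a distribution $D$ on $\Pi$, put

$$u_h(i,l)=\mathbb 1[h(x_i)=y_i]-\mathbb 1[h(x_i)=l],\qquad\delta(h,D)=\sum_{(i,l)\in\Pi}D(i,l)\,u_h(i,l).$$

We call $\delta(h,D)$ the *edge* of $h$. The distribution $D$ stands for the cost matrix with entries $D(i,l)$ on the wrong labels and zero row sums. The inequality $\delta(h,D)\ge\gamma$ is then the edge condition of [1] for the baseline $\mathbf U_\gamma$.

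A nonzero, finitely supported vector $w\ge0$ of weights on $\mathcal H$ defines the vote $f_w(x,l)=\sum_hw_h\mathbb 1[h(x)=l]/\sum_hw_h$. The margin of a vote $f$ on $(x,y)$ is $f(x,y)-\max_{l\ne y}f(x,l)$. We write $\epsilon_\theta(f,S)$ for the fraction of $S$ with margin at most $\theta$.

The weak learner $WL_j$ is a deterministic map from distributions on $\Pi$ to $\mathcal H_j$. A *call* is one evaluation of one of these maps. Given a threshold $\gamma$, the call *succeeds* if the returned classifier has edge at least $\gamma$, and *fails* otherwise.

**Definition 1 (complementary learners).** *Let $K_j$ be the convex hull of the distributions on which $WL_j$ fails. Let $\mathrm{dist}_j(D)$ be the $\ell_1$ distance from $D$ to $K_j$, with value $+\infty$ if $K_j$ is empty. The learners are $(\gamma,s)$-complementary if $\max_j\mathrm{dist}_j(D)\ge s$ for every $D$.*

Each function $\mathrm{dist}_j$ is convex. If some view meets the edge condition on every cost matrix, the definition holds for all $s$. The case of interest is the following one, where no single view needs to do so.

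**Definition 2 (joint edge and accuracy).** *The views have joint edge $\rho$ if, for every $D$, some $h\in\mathcal H$ has $\delta(h,D)\ge\rho$. The learner $WL_j$ is $\eta$-accurate if its edge is always within $\eta$ of the best edge in $\mathcal H_j$. It is exact if $\eta=0$.*

By the minimax theorem, the views have joint edge $\rho$ if and only if some vote has margin at least $\rho$ on all of $S$.

**Lemma 1.** *Suppose that the views have joint edge $\rho$, and that each $WL_j$ succeeds whenever $\mathcal H_j$ contains a classifier of edge at least $\rho-s$. Then the learners are $(\gamma,s)$-complementary. In particular, $\eta$-accurate learners are $(\rho-\eta-s,\,s)$-complementary.*

*Proof.* Given $D$, choose $j$ and $h\in\mathcal H_j$ with $\delta(h,D)\ge\rho$. We have $\delta(h,D')<\rho-s$ whenever $WL_j$ fails on $D'$, and by linearity for all $D'\in K_j$. Since $|u_h|\le1$, it follows that $\|D-D'\|_1\ge s$ for all $D'\in K_j$. □

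### 2.3 The Core of Rota

Fix $0\le\theta<\gamma\le1$, $0<s\le1$ and $0<\varepsilon\le1/e$. Set

$$\nu=\gamma-\theta,\qquad L=\ln\frac{k-1}{\varepsilon},\qquad R=\Big\lceil(32L/s^2)^{1/3}\Big\rceil.$$

The algorithm decreases the potential

$$\Phi(w)=\ln\Bigg(\frac1n\sum_{(i,l)\in\Pi}\exp\Big(-\sum_hw_h\big(u_h(i,l)-\theta\big)\Big)\Bigg).$$

Let $D_w$ be the distribution on $\Pi$ proportional to the terms of this sum, and let $e_h$ be the unit weight on $h$. Note that $\Phi(0)-\ln\varepsilon=L$. An example with margin at most $\theta$ contributes a term of at least $1$, so

$$\epsilon_\theta(f_w,S)\le e^{\Phi(w)}.\tag{3}$$

The basic operation is a *visit*. It boosts one view until that view fails, and then keeps half of the added weight. Below, "halt" stops the whole algorithm.

> **Procedure** $\mathrm{Visit}(w,j)$
>
> 1. Set $w'\leftarrow w$.
> 2. Call $h\leftarrow WL_j(D_{w'})$. If the call fails, go to step 4.
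> 3. Set $w'\leftarrow w'+\nu e_h$. If $\Phi(w')\le\ln\varepsilon$, halt and output $f_{w'}$. Otherwise go to step 2.
> 4. Set $w^+=(w+w')/2$. If $\Phi(w^+)\le\ln\varepsilon$, halt and output $f_{w^+}$. Otherwise return $w^+$.

The *gain* of a visit is $\Delta_j(w)=\Phi(w)-\Phi(w^+)$ if it returns, and $\Delta_j(w)=\Phi(w)-\ln\varepsilon$ if it halts. The gain depends only on $w$ and $j$.

> **Algorithm 1. Rota**
>
> **Initialize** $w=0$, and a credit $z_j=1$ for each view.
>
> **For** rounds $t=1,2,\dots$
>
> 1. *Rates.* Set $q_j=\lceil4/z_j^2\rceil$ and $B=\sum_jq_j$.
> 2. *Block.* Set $w^0=w$. For $p=1,\dots,B$, draw a view $J_p$ independently, with $\mathbf P[J_p=j]=q_j/B$, and set $w^p=\mathrm{Visit}(w^{p-1},J_p)$. Then set $w\leftarrow w^B$.
> 3. *Audit.* Draw $U$ uniformly in $\{0,\dots,B-1\}$. For every $j$, run $\mathrm{Visit}(w^U,j)$, record its gain $\Delta_j$, and discard the returned weights.
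> 4. *Test.* If $\sum_jq_j\Delta_j\le L/R$, the round is *accepted*, and $a_j=\sqrt{R\Delta_j/L}$ for all $j$. Otherwise it is *rejected*, and $a_j=0$ for all $j$.
> 5. *Credits.* Set $z_j\leftarrow z_j-a_j+1/R$ for all $j$.

The views cooperate through the common distribution $D_w$, and the credits decide how the calls are shared among them.

## 3 Properties of Rota

We first analyze a visit to one view. We then bound the total number of calls, which is the main result, and finally turn to generalization.

### 3.1 Bounding the Progress on Each View

The gain of a visit controls both its cost and the distance to the failures of the view. The second property is the reason for halving.

**Lemma 2.** *Let $\Phi(w)>\ln\varepsilon$. Then $\Delta_j(w)\ge0$, and $\mathrm{Visit}(w,j)$ makes at most $1+4\Delta_j(w)/\nu^2$ calls. If it returns, then at most $4\Delta_j(w)/\nu^2$ of these calls succeed, and*

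$$\mathrm{dist}_j(D_w)\le\sqrt{8\Delta_j(w)}.$$

*Proof.* Suppose that a call on $D=D_{w'}$ succeeds. Since $|u_h|\le1$, Hoeffding's lemma gives

$$\Phi(w'+\nu e_h)-\Phi(w')=\ln\mathbf E_D\,e^{-\nu(u_h-\theta)}\le-\nu(\gamma-\theta)+\frac{\nu^2}2=-\frac{\nu^2}2.\tag{4}$$

If the visit halts, every call except the last one succeeded and left the potential above $\ln\varepsilon$. There are thus at most $1+2\Delta_j(w)/\nu^2$ calls.

Suppose now that the visit returns, after $b$ successes and one failure. Let $\chi=\sum_\Pi\sqrt{D_wD_{w'}}$. The definition of $\Phi$ gives

$$\Phi(w^+)=\tfrac12\Phi(w)+\tfrac12\Phi(w')+\ln\chi.$$

By the Cauchy–Schwarz inequality,

$$\|D_w-D_{w'}\|_1^2\le\sum_\Pi\big(\sqrt{D_w}-\sqrt{D_{w'}}\big)^2\sum_\Pi\big(\sqrt{D_w}+\sqrt{D_{w'}}\big)^2=4(1-\chi^2).$$

Hence $\ln\chi\le-\|D_w-D_{w'}\|_1^2/8$. Together with (4), this yields

$$\Delta_j(w)\ge\frac{b\nu^2}4+\frac18\|D_w-D_{w'}\|_1^2.$$

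The last call failed, so $D_{w'}\in K_j$. All the claims follow. □

### 3.2 Bounding the Whole Number of Calls

**Theorem 1 (main theorem).** *Suppose that the learners are $(\gamma,s)$-complementary. Then Rota halts almost surely. Its output $f$ is a vote of at most $1+4L/\nu^2$ classifiers, and $\epsilon_\theta(f,S)\le\varepsilon$. The total number $Q$ of calls satisfies*

$$\mathbf E\,Q\le\frac{8L}{\nu^2}+16R^3+24\,mR=O\left(\frac L{\nu^2}+\frac L{s^2}+m\Big(\frac L{s^2}\Big)^{1/3}\right).$$

The proof needs two lemmas. Let $\tau$ be the number of rounds started and $\tau_{\rm rej}$ the number of rounds rejected; a priori, both may be infinite. Let $B_t$ be the value of $B$ in round $t$. The first lemma shows that the progress made in the blocks pays for the audits.

**Lemma 3.** *For any $R\ge1$, and any rule that chooses positive integer rates $q_j$ from the past,*

$$\mathbf E\,\tau_{\rm rej}\le R\qquad\text{and}\qquad\mathbf E\,Q\le\frac{8L}{\nu^2}+\mathbf E\sum_{t\le\tau}(m+B_t).$$

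*Proof.* Let $G_t$ be the total gain of the visits made in the block of round $t$. These gains are nonnegative and telescope, so $\sum_tG_t\le L$. Let $V_t=\sum_jq_j\Delta_j(w^U)$ if the audit of round $t$ is started, and $V_t=0$ otherwise.

Condition on the history at the start of round $t$. Let $I_p$ indicate that the $p$-th visit of the block is started. The audit is started only if all the $I_p$ equal $1$, and $U$ is independent of the block. Therefore

$$\mathbf E\,V_t\le\sum_{p=1}^B\mathbf E\Big[I_p\sum_j\frac{q_j}B\Delta_j(w^{p-1})\Big]=\sum_{p=1}^B\mathbf E\big[I_p\,\Delta_{J_p}(w^{p-1})\big]=\mathbf E\,G_t.$$

Summing over the rounds gives $\mathbf E\sum_tV_t\le L$. A rejected round has $V_t>L/R$, which proves the first claim.

By Lemma 2, the block of round $t$ makes at most $B_t+4G_t/\nu^2$ calls. Since all $q_j\ge1$, its audit makes at most $m+4V_t/\nu^2$ calls. The second claim follows by summation. □

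The second lemma is deterministic. It shows that the rates remain small on average.

**Lemma 4.** *All credits stay at least $1/R$. Moreover, for every finite $t\le\tau$,*

$$B_1+\dots+B_t\le mt+16\,mR+4R^2t.$$

*Proof.* Write $\lambda=1/R$. If the last round is interrupted, we complete it, for the analysis, by a credit update with all $a_j=0$. In every round we then have $\sum_jq_ja_j^2\le1$, and hence

$$\sum_j\frac{a_j^2}{z_j^2}\le\frac14.\tag{5}$$

In particular $a_j\le z_j/2$. The new credit $z_j'=z_j-a_j+\lambda$ is therefore at least $z_j/2+\lambda$. By induction all credits are at least $\lambda$, and so $z_j/2\le z_j'\le2z_j$.

Using $a_j-\lambda\le a_j^2/(2\lambda)-\lambda/2$, we get

$$\frac1{z_j'}-\frac1{z_j}=\frac{a_j-\lambda}{z_jz_j'}\le\frac{a_j^2}{\lambda z_j^2}-\frac\lambda{4z_j^2}.$$

We sum this over the views and over the first $t$ rounds. The quantity $\sum_j1/z_j$ starts at $m$ and stays positive, so (5) gives

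$$\frac\lambda4\sum_{\text{rounds}}\sum_j\frac1{z_j^2}\le m+\frac t{4\lambda}.$$

The claim follows from $q_j\le1+4/z_j^2$. □

*Proof of Theorem 1.* Suppose that $t$ rounds have been completed, of which $t_a\ge1$ were accepted. Let $\bar D$ be the average of the audited distributions $D_{w^U}$ over the accepted rounds. By complementarity, some view $j$ has $\mathrm{dist}_j(\bar D)\ge s$. Convexity and Lemma 2 give

$$s\,t_a\le\sum_{\text{accepted}}\mathrm{dist}_j(D_{w^U})\le\sqrt{\frac{8L}R}\sum_{\text{accepted}}a_j.\tag{6}$$

The current credit of view $j$ equals $1+t/R-\sum_{\text{accepted}}a_j$, and it is positive. By the choice of $R$,

$$s\,t_a\le\sqrt{\frac{8L}{R^3}}\,(R+t)\le\frac s2(R+t).$$

Since $t_a\ge t-\tau_{\rm rej}$, we obtain $t\le R+2\tau_{\rm rej}$. This also holds when $t_a=0$. Hence $\tau\le R+2\tau_{\rm rej}+1$, and Lemma 3 gives $\mathbf E\,\tau\le3R+1\le4R$. Each round is finite, so Rota halts almost surely. By Lemmas 3 and 4,

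$$\mathbf E\,Q\le\frac{8L}{\nu^2}+16\,mR+(2m+4R^2)\,\mathbf E\,\tau\le\frac{8L}{\nu^2}+24\,mR+16R^3.$$

The output weights have potential at most $\ln\varepsilon<\Phi(0)$. They are thus nonzero, and (3) bounds the margin error. They are reached from $0$ by a sequence of visits whose gains sum to $L$, and only the last of these visits halts. By Lemma 2, they involve at most $1+4L/\nu^2$ classifiers. □

**Corollary 1.** *Suppose that the views have joint edge $\rho$, that the learners are $\eta$-accurate, and that $0\le\theta<\rho-\eta$. Put $N=L/(\rho-\eta-\theta)^2$. Then Rota reaches $\epsilon_\theta\le\varepsilon$ with $O(N+mN^{1/3})$ expected calls. Moreover, (2) holds.*

*Proof.* Apply Lemma 1 and Theorem 1 with $s=\nu=(\rho-\eta-\theta)/2$ and $\gamma=\theta+\nu$. For (2), take $\varepsilon$ equal to its right-hand side, so that $N=c\min\{mT,T^3\}$. If $c$ is small enough, then $\mathbf E\,Q\le mT/2$, and Markov's inequality concludes. □

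For extremely small $\varepsilon$, the cost of a view can be made independent of $\varepsilon$. It suffices to replace the credits by exponential weights [13]. The resulting bound has the same form as that of Shalev-Shwartz and Wexler [14], and we include it to cover the whole range of $\varepsilon$.

**Proposition 1.** *Let $m\ge2$. Under the assumption of Theorem 1, a variant of Rota has the same guarantees on its output, with*

$$\mathbf E\,Q\le\frac{8L}{\nu^2}+\frac{384L}{s^2}+6m\Big\lceil\frac{4\ln m}s\Big\rceil.$$

*Proof.* Use $R=\lceil4\ln m/s\rceil$ in the test. In an accepted round put $g_j=\min\{2,\sqrt{8\Delta_j}\}$. Two distributions are at $\ell_1$ distance at most $2$, so Lemma 2 gives $\mathrm{dist}_j(D_{w^U})\le g_j$. Let $A_j$ be the sum of $g_j$ over the past accepted rounds. Take the rates

$$q_j=\lceil B_*\pi_j\rceil,\qquad\text{where}\qquad\pi_j=\frac{e^{A_j/2}}{\sum_{j'}e^{A_{j'}/2}}\quad\text{and}\quad B_*=\frac{128L}{Rs^2}.$$

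In an accepted round, $\sum_j\pi_jg_j^2\le8L/(RB_*)=s^2/16$, and hence $\sum_j\pi_jg_j\le s/4$. Since $e^{g/2}\le1+g$ on $[0,2]$, the sum $\sum_je^{A_j/2}$ grows by a factor of at most $1+s/4$. After $t_a$ accepted rounds, the first inequality of (6) gives

$$s\,t_a\le\max_jA_j\le2\ln m+s\,t_a/2.$$

Thus $t_a\le R$, and $\mathbf E\,\tau\le2R+1\le3R$. Lemma 3 with $B_t\le B_*+m$ gives the bound on $\mathbf E\,Q$. The argument for the output is unchanged. □

### 3.3 Results in Generalization

Rota outputs an ordinary vote, so the passage to the test error used in [1] applies to it.

**Theorem 2 (Schapire et al. [3]).** *Let $S$ consist of $n$ independent examples drawn from $\mathcal D$. Suppose that the maps $(x,l)\mapsto\mathbb 1[h(x)=l]$, for $h\in\mathcal H$, form a class of VC-dimension $d$, with $1\le d\le n$. With probability at least $1-\delta_0$, for every vote $f$ and every $\theta>0$, the probability under $\mathcal D$ that $f$ has a nonpositive margin is at most*

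$$\epsilon_\theta(f,S)+O\left(\frac1{\sqrt n}\Big(\frac{d\log^2(nk/d)}{\theta^2}+\log\frac1{\delta_0}\Big)^{1/2}\right).\tag{7}$$

If each view has dimension at most $d_*\ge1$, then $d=O(d_*+\log m)$. Indeed, when $d\ge d_*$, Sauer's lemma gives $2^d\le m(ed/d_*)^{d_*}$. This should replace the minimum of the dimensions written in [1], since a union contains each of its parts.

**Corollary 2.** *Let $\theta>0$, suppose that the assumptions of Corollary 1 hold for almost every sample, and put $N=\ln(nk)/(\rho-\eta-\theta)^2$. With $O(N+mN^{1/3})$ expected calls, Rota finds a vote whose generalization error is at most the second term of (7), with probability at least $1-\delta_0$.*

*Proof.* Take $\varepsilon=1/(3n)$ in Corollary 1. Then $\epsilon_\theta(f,S)=0$, and Theorem 2 applies. □

Any sharper margin bound for votes, such as the binary one of [15], can be used in the same way.

## 4 Lower Bounds

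We now construct synthetic problems on which no algorithm does better.

### 4.1 Protocol

An *instance* consists of a sample, finite classes $\mathcal H_j$ and their learners. In our instances every view describes $x_i$ by its index $i$, so a classifier is a table of $n$ labels. Exact learners rank tables by decreasing edge and break ties lexicographically. Only two of the $k$ labels are used, and we write them $\pm1$. The queries remain arbitrary distributions on $\Pi$.

A *booster* is a randomized procedure that knows the labels and the parameters $n,k,m,\rho,\varepsilon$. It learns about the classes only through calls. It outputs $x\mapsto\Psi(h_1(x),h_2(x),\dots)$, where $h_1,h_2,\dots$ are the classifiers it has received and $\Psi$ is any function it chooses. It *wins* if the training error of its output is at most $\varepsilon$. In particular, a vote with $\epsilon_\theta\le\varepsilon$ for some $\theta\ge0$ wins.

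Throughout this section,

$$0<\rho\le\frac1{24},\qquad0<\varepsilon\le\frac1{100},\qquad N_0=\frac{\ln(1/\varepsilon)}{\rho^2}.$$

We use the following standard testing bound.

**Lemma 5.** *Let $y$ be a uniform sign. Let $\sigma_1,\dots,\sigma_p$ be independent signs of mean $\beta\in[0,1/2]$, independent of $y$, with $4p\beta^2\le\ln(1/\varepsilon)$. Let $W$ be a random variable whose conditional law given $(y,\sigma)$ depends only on $(y\sigma_1,\dots,y\sigma_p)$. Under any law within total variation distance $\varepsilon$ of that of $(y,W)$, every function of $W$ differs from $y$ with probability greater than $\varepsilon$.*

*Proof.* Let $P_\pm$ be the law of $(y\sigma_1,\dots,y\sigma_p)$ given $y=\pm1$. Under the original law, a function of $W$ is a randomized test between $P_+$ and $P_-$. By the Cauchy–Schwarz inequality, its error is at least

$$\frac12\sum\min(P_+,P_-)\ge\frac14\Big(\sum\sqrt{P_+P_-}\Big)^2=\frac{(1-\beta^2)^p}4\ge\frac{e^{-2p\beta^2}}4\ge\frac{\sqrt\varepsilon}4>2\varepsilon.$$

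Changing the law lowers this error by at most $\varepsilon$. □

### 4.2 Results

Part (a) below is a version of Freund's bound [5]. Part (b) gives the cost of the views. It hides a chain of classifiers among them, an idea taken from the Euclidean lower bound of [11].

**Theorem 3.** *Let $k\ge2$ and $m\ge1$.*

*(a) There is an instance with joint edge $\rho$ and exact learners on which no function of at most $N_0/16$ classifiers of $\mathcal H$ has training error at most $\varepsilon$.*

*(b) For every booster that makes at most $\frac m{384}\min\{N_0^{1/3},1/\rho\}$ calls, there is an instance with joint edge $\rho$ and exact learners on which it wins with probability at most $3/8$.*

*Proof of (a).* Let $y$ be a uniform sign, and let $\sigma_1,\dots,\sigma_M$ be independent signs of mean $2\rho$, independent of $y$. For large $M$, conditioning on $\frac1M\sum_t\sigma_t\ge\rho$ changes their joint law by at most $\varepsilon/2$ in total variation. Choose a finite sample from the support of the conditioned law, whose empirical law is within $\varepsilon/2$ of the conditioned law.

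Give every view the $M$ classifiers that predict $y\sigma_1,\dots,y\sigma_M$. Their uniform vote has margin at least $\rho$ on the whole sample. Lemma 5 applies to any $p\le N_0/16$ of them. □

*Proof of (b).* Let $\mu=\min\{N_0^{1/3},1/\rho\}$, which is at least $12$. Put $r=\lfloor\mu/6\rfloor$, so that $r\ge2$ and $r\ge\mu/12$. The booster makes at most $Q=\lfloor mr/32\rfloor$ calls. Choose a rational $\beta\in[2r\rho,3r\rho]$. Then $\beta\le1/2$ and $4r\beta^2\le36r^3\rho^2\le\ln(1/\varepsilon)$.

*The instance.* The examples are generated independently. For each one, draw a uniform label $y$ and independent signs $\sigma_1,\dots,\sigma_{r-1}$ of mean $\beta$. Put $\sigma_0=0$, $\sigma_r=\beta$, and

$$\varphi_t=\frac{\sigma_t-\sigma_{t-1}}2\qquad(1\le t\le r).$$

The $\varphi_t$ take finitely many rational values in $[-1,1]$. Fix an integer $G$ such that each of these values is the average of some vector in $\{\pm1\}^G$. For each $t$, draw such a vector with average $\varphi_t$, uniformly and with fresh randomness. Its coordinates, multiplied by $y$, are the predictions of $G$ classifiers on the example. We call these $G$ classifiers *link $t$*.

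Add $M=8rG(Q+1)$ *decoys*, which are independent uniform tables in $\{\pm1\}^n$. Draw views $j_1,\dots,j_r$ independently and uniformly. The class $\mathcal H_j$ consists of all the decoys and of the links $t$ with $j_t=j$.

The uniform vote of the $rG$ link classifiers has margin $\frac1r\sum_t\varphi_t=\beta/(2r)\ge\rho$ on every example. The views therefore have joint edge $\rho$.

For $v\ge2$ we have $\mathbf E\,\varphi_v=0$, and $\varphi_v$ involves only $\sigma_{v-1}$ and $\sigma_v$. This gives the following property.

$(*)$ Each single classifier of a link $v\ge2$ is a uniform table in $\{\pm1\}^n$. It is independent of the collection formed by the labels, the decoys, the views $j_1,\dots,j_r$, and the links $1,\dots,v-2$.

*A simulated game.* Consider a second way of answering the booster. Keep a counter $p$, initially $0$. When view $j$ is called, first increase $p$ by one if $p<r$ and $j=j_{p+1}$; we say that this call *opens* the next link. Then return the best-ranked table among the decoys and the opened links of view $j$. We run the real and simulated games with the same coins, and bound the probabilities of three events.

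*Event 1: the two games differ.* Consider the first call with different answers, and let $p$ be the counter before it. If link $p+1$ lies in the called view, this call opens it. The real answer is thus a classifier $h$ of a link $v\ge p+2$, ranked strictly above all the decoys.

Fix $v\ge2$ and one classifier $h$ of link $v$. Stop the simulated game just after the query that opens link $v-1$, if there is one. The queries of this stopped game depend on no link beyond $v-2$.

Now run the stopped game with $h$ as an additional decoy. By $(*)$, the $M+1$ decoys are independent uniform tables, independent of everything else this game uses. The game treats them symmetrically. At each query, at most one of them is ranked strictly above the others. So the probability that this ever happens to $h$ is at most $Q/(M+1)$.

The stopped games with and without the additional decoy ask the same queries, up to and including the first one at which $h$ is ranked strictly above the $M$ original decoys. The same bound therefore holds without the additional decoy. A union bound over $h$ shows that Event 1 has probability at most $rGQ/(M+1)\le1/8$.

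*Event 2: the simulated game opens link $r$.* Prolong the game after the booster's last call by cycling through the views. Stage $t$ consists of the calls made while the counter equals $t-1$, including the one that opens link $t$.

The simulated answers do not depend on $j_t$ until link $t$ is opened. Fix all the randomness other than $j_t$. Stage $t$ then follows a fixed sequence of views until it meets $j_t$. Hence it has length at most $m/16$ with probability at most $1/16$.

By Markov's inequality, the probability that at least $r/2$ stages are this short is at most $1/8$. Otherwise the stages have total length greater than $mr/32\ge Q$. So Event 2 has probability at most $1/8$.

*Event 3: the sample is atypical.* Let $W$ be the vector of predictions, on one example, of the decoys and of the links $1,\dots,r-1$. The pair $(y,W)$ ranges over a finite set that does not depend on $n$. Event 3 is that its empirical law is at total variation distance more than $\varepsilon$ from its true law. For $n$ large enough, this has probability at most $1/8$.

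*Conclusion.* Given $(y,\sigma)$, the predictions of a link $t<r$ form a uniform sign vector with average $(y\sigma_t-y\sigma_{t-1})/2$. These vectors and the decoys are conditionally independent. Thus $W$ satisfies the assumption of Lemma 5 with $p=r-1$.

If none of the three events occurs, every received classifier is a coordinate of $W$, and by Lemma 5 the booster does not win. It therefore wins with probability at most $3/8$ on the random instance, and hence on some fixed instance. □

**Corollary 3 (optimal number of calls).** *Let $\varepsilon\le1/k$, $0\le\theta\le\rho/2$ and $0\le\eta\le\rho/4$. Consider boosters that reach $\epsilon_\theta\le\varepsilon$ on every instance with joint edge $\rho$ and $\eta$-accurate learners. If $\varepsilon\ge e^{-1/\rho}$, their least worst-case expected number of calls is*

$$\Theta\big(N_0+mN_0^{1/3}\big).$$

*If $\varepsilon<e^{-1/\rho}$, it lies between $\Omega(N_0+m/\rho)$ and $O(N_0+m\ln(2m)/\rho)$. All the constants are universal.*

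*Proof.* We have $L\le2\ln(1/\varepsilon)$ and $\rho-\eta-\theta\ge\rho/4$, so Corollary 1 and Proposition 1 give the upper bounds. A booster stopped at twice its worst-case expected number of calls wins with probability at least $1/2$. Theorem 3 then gives the lower bounds, since $N_0^{1/3}\le1/\rho$ exactly when $\varepsilon\ge e^{-1/\rho}$. □

### 4.3 Discussion

Mumbo makes $m$ calls per round and keeps one classifier. On the instance of Theorem 3(a), it needs more than $mN_0/16$ calls to win. Under the conditions of Corollary 3, Rota thus gains a factor of order at least $\min\{m,N_0^{2/3}\}$ over Mumbo in the worst case. No sharper analysis of Mumbo could give this gain.

One may ask whether it suffices to assume that, for every $D$, one of the $m$ learners returns edge at least $\rho$. By (4), calling all the views at each step then reaches $\epsilon_{\rho/2}\le\varepsilon$ with $O(mL/\rho^2)$ calls. Under this assumption alone, the factor $m$ cannot be removed. We show this for boosters whose queries, for a given labelled sample, lie in a countable set, as those of Rota do.

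**Proposition 2.** *For every such booster that makes at most $Q\le mN_0/256$ calls, there is an instance on which it wins with probability at most $1/4$, although for every $D$ some learner returns edge at least $\rho$.*

*Proof.* Take the sample and the classes of Theorem 3(a), and add a constant classifier to each class. For each possible query $D$, draw a view $j(D)$ uniformly and independently; for the other distributions put $j(D)=1$. Learner $j(D)$ returns a classifier of maximal edge on $D$, and the other learners return the constant classifier.

Suppose that fewer than $m/2$ views have been tried on $D$, without finding $j(D)$. The next try then finds it with probability at most $2/m$. Moreover, at most $2Q/m$ distributions are tried $m/2$ times or more. So the expected number of distinct nonconstant classifiers received is at most $4Q/m\le N_0/64$. Winning requires more than $N_0/16$ of them. Markov's inequality and averaging over $j(\cdot)$ conclude. □

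## 5 Related Works and Discussion

### 5.1 Related Works

Mumbo [1], 2-Boost [6], the greedy versions of ShareBoost [7] [9], and PB-MVBoost [8] train one classifier per view in each round. Like 2-Boost and ShareBoost, Rota shares a single distribution between the views. Busa-Fekete and Kégl [10] and Peng et al. [7] [9] select the view with an adversarial bandit, whose regret is measured against one fixed view. Lu and Mazumder [16] analyze gradient boosting with groups of weak learners drawn uniformly. To our knowledge, none of these works gives a bound like Theorem 1 when only the union of the views is a weak learner.

The best edge of a view is a convex function of $D$, which relates our problem to minimizing the maximum of $m$ convex functions to accuracy $\alpha$. Shalev-Shwartz and Wexler [14] combine a bandit with an online learner and pay an additive cost of order $m\ln m/\alpha$. For Lipschitz functions in Euclidean space, Carmon et al. [11] proved the lower bound $\Omega(m\alpha^{-2/3}+\alpha^{-2})$ and matched its first term up to logarithms. Asi et al. [12] matched both terms up to logarithms; see [17] for recent work on the same problem. The exponent $2/3$ is therefore due to [11]. The extension to the simplex in [18] assumes smooth functions.

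These accelerated methods use exact values and subgradients, and return a minimizer, which here would be a distribution. In boosting, the functions are nonsmooth on the simplex, the learners may err by a constant fraction of the accuracy, and the required output is a vote. Theorem 1 handles these three points with no logarithmic loss and no dependence on $n$. Theorem 3 gives the matching bound for label-valued classifiers, including the dependence on $\varepsilon$.

Several ingredients of Rota have classical sources. Building the target margin into the potential follows [4]. Halving a move is the Krasnoselskii–Mann averaging device. Alternating random sampling with complete checks that reweight the constraints goes back to Clarkson [19]. The potential $\sum_j1/z_j$ is a scalar form of the moving barrier of Batson, Spielman and Srivastava [20], and polynomial potentials were used to remove logarithms from bandit bounds by Audibert and Bubeck [21].

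### 5.2 Discussion and Improvements

Our improvement concerns the training needed to reach a given margin error. The statistical term in (7) is unchanged. We count calls only, and have neither optimized the constants nor run experiments.

Rota needs $\gamma$ and $s$ in advance, whereas Mumbo adapts its steps to the observed edges. Our analysis also uses the fact that a learner answers in the same way during a block and during an audit.

Two gaps remain. For $\varepsilon<e^{-1/\rho}$, the bounds on the cost of a view differ by a factor of up to $\ln m$. For $\varepsilon>1/k$, the upper bound involves $\ln((k-1)/\varepsilon)$, while the lower bound involves $\ln(1/\varepsilon)$.

## 6 Conclusion and Future Works

The convergence theorem of Mumbo spends $mN$ weak-learner calls to reach a given margin error with $m$ views. When the learners are complementary, Rota reaches it with $O(N+mN^{1/3})$ expected calls and retains the generalization bound. In the main range of Corollary 3, no booster improves on this by more than a constant factor, whatever rule it uses to combine classifiers.

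Natural next steps are to close the two remaining gaps, to determine the cost of deterministic schedules, and to treat views whose learners have different training costs.
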